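\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
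\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title[The critical step size of Poisson midpoint Langevin Monte Carlo]
{The critical step size of Poisson randomized midpoint Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi\propto e^{-U}$ be a probability measure on $\R^d$, and assume only that $\nabla U$ is Lipschitz. We determine how fast the steps of Poisson randomized midpoint Langevin Monte Carlo (PRLMC) must decrease for the algorithm to converge to $\pi$. For the version with independent noise, which contains the unadjusted Langevin algorithm, we prove a non-asymptotic relative entropy bound in which a step of size $\gamma$ costs only $\gamma^5$, up to a polynomial in $d$ and $\log(1/\gamma)$. Hence the last iterate converges in total variation for steps $n^{-\theta}$ with $1/5<\theta\leq1$, without any convexity, moment or isoperimetric condition. Under a log-Sobolev inequality with condition number $\kappa$, the number of iterations grows like $\kappa^{5/4}$. The exponents $1/5$ and $5/4$ are sharp, and the lower bounds also hold for the original Poisson midpoint method, on every grid. Finally, for smooth Lipschitz potentials, the method with one uniform midpoint converges as soon as $\theta>1/7$. So there are targets and step sequences for which the uniform midpoint method converges while the Poisson midpoint method escapes to infinity with positive probability.
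\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long-time behaviour of discretizations of the Langevin diffusion
\begin{align}\label{ld}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t .
\end{align}
If $\nabla U$ is $L$-Lipschitz and $e^{-U}$ is integrable, then the law of $X_t$ converges in total variation to $\pi\propto e^{-U}$. Nothing else is needed. For a discretization the matter is less clear, since errors accumulate over an infinite horizon. The simplest scheme is the unadjusted Langevin algorithm (ULA)
\begin{align*}
Y_k=Y_{k-1}-\gamma_k\nabla U(Y_{k-1})+\sqrt{2\gamma_k}\,\xi_k ,
\end{align*}
with steps $\gamma_k>0$ and independent standard Gaussian vectors $\xi_k$. Most of its convergence theory relies on a condition that makes the chain forget its errors, such as strong convexity \cite{DM,PW}, a Lyapunov or contraction condition \cite{LP,PP}, or a functional inequality \cite{VW,CELSZ}. Without such a condition, the best result we know is due to Balasubramanian et al.\ \cite[Theorem 3]{BCESZ}: under the Robbins--Monro conditions $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, the time-averaged law of ULA converges weakly to $\pi$.

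To reduce the error of one step, Shen and Lee \cite{SL} evaluated the gradient at a uniformly distributed intermediate time. For \eqref{ld} this gives the randomized midpoint Langevin Monte Carlo algorithm (RLMC) \cite{HBE},
\begin{align}\label{rlmc}
Y_k=Y_{k-1}-\gamma_k\nabla U\Big(Y_{k-1}-\tau_k\gamma_k\nabla U(Y_{k-1})+\sqrt{2\gamma_k}\,B^k_{\tau_k}\Big)+\sqrt{2\gamma_k}\,B^k_1,
\end{align}
where the $B^k$ are Brownian motions, the $\tau_k$ are uniform on $[0,1]$, and all are independent. Kandasamy and Nagaraj \cite{KN} replaced the uniform time by a random subset of the grid $s_i=i/K$, $0\leq i<K$. The result is the Poisson randomized midpoint Langevin Monte Carlo algorithm (PRLMC),
\begin{equation}\label{prlmc}
\begin{aligned}
Y_k&=Y_{k-1}-\gamma_k\nabla U(Y_{k-1})+\gamma_k\sum_{i=0}^{K-1}H_{k,i}\big(\nabla U(Y_{k-1})-\nabla U(\hat Y_{k,i})\big)+\sqrt{2\gamma_k}\,\xi_k,\\
\hat Y_{k,i}&=Y_{k-1}-s_i\gamma_k\nabla U(Y_{k-1})+\sqrt{2s_i\gamma_k}\,\xi_{k,i},
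\end{aligned}
\end{equation}
where the $H_{k,i}$ are Bernoulli variables of parameter $1/K$, independent of each other and of everything else. The standard Gaussian vectors in \eqref{prlmc} can be coupled in two ways. With \emph{shared noise}, as in \cite{KN}, one takes $\xi_k=B^k_1$ and $\sqrt{s_i}\,\xi_{k,i}=B^k_{s_i}$. With \emph{independent noise}, as in Shen and Su \cite{SS}, they are all independent. For $K=1$ both versions are ULA.

For strongly convex $U$, Shen and Su \cite{SS} studied PRLMC with independent noise. With a bounded third derivative they obtained a first-order Wasserstein bias, and convergence for decreasing steps with $\sum\gamma_k=\infty$. The version with shared noise is analysed under strong convexity in \cite{SN,CCLZ}. Suppose instead that $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$, and put $\kappa=L/\alpha$. For multimodal targets $\kappa$ is typically exponentially large, so its exponent governs the cost. The known iteration bounds grow like $\kappa^2$ for ULA \cite{VW}. They grow like $\kappa^{3/2}$ for ULA with a Lipschitz Hessian and a dissipativity condition \cite{MFWB}, for RLMC \cite{AC}, and for PRLMC \cite{KN}. For the underdamped Poisson midpoint method, \cite{KN} gives $\kappa^{17/12}$. Algorithms with a rejection step can be linear in $\kappa$ \cite{CCSW}; our subject is the unadjusted schemes.

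The summability condition and the exponent of $\kappa$ measure the same thing, namely the part of the one-step error that accumulates. We find its order. Our contributions are as follows.

(1) For PRLMC with independent noise, in particular for ULA, we prove a relative entropy bound in which the $k$-th step costs $\gamma_k^5$, up to a polynomial in $d$ and $\log(1/\gamma_k)$. It assumes only a Lipschitz gradient. It gives convergence of the last iterate in total variation if $\sum\gamma_k=\infty$ and $\sum\gamma_k^p<\infty$ for some $p<5$. Under a log-Sobolev inequality it gives an iteration bound that grows like $\kappa^{5/4}$.

(2) We show that neither exponent can be improved, for any $K$ and for either noise.

(3) For smooth Lipschitz potentials, we show that PRLMC with shared noise converges if $\sum\gamma_k^5<\infty$, whereas RLMC converges if $\sum\gamma_k^7<\infty$. Together with (2), this separates the two ways of choosing midpoints.

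The reason for the exponent $5$ is that the first-order error of \eqref{prlmc} is a gradient. It changes the equilibrium slightly and does not accumulate. The second-order error contains a probability current. A velocity of size $\gamma^2$, acting for a time $\gamma$, costs $\gamma^5$ in entropy. For RLMC the second-order error is again a gradient. The main work is to justify the first two statements when $U$ has only a bounded Hessian, although the formal expansion involves five derivatives of $U$.

Several of our tools are borrowed. Expansions of the invariant density for smooth potentials go back to Talay and Tubaro \cite{TT}; see also \cite{DF,LMT}, and \cite{KPR} for the loss of reversibility under discretization. Correctors that need no third derivative were used under strong convexity by Pedrotti and Whalley \cite{PW} and by Chen et al.\ \cite{CCLZ}. The latter paper also derives lower bounds from oscillating potentials. We differentiate the entropy along an interpolation as in \cite{VW}, and we move the reference measure by the heat flow as in \cite{CCSW}. Our counterexample is a numerical analogue of a Brownian ratchet \cite{Re}.

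\medskip
\textbf{Notations.} We identify measures with their densities. We write $\mu_n$ for the law of $Y_n$, $t_n=\sum_{k\leq n}\gamma_k$, and $Q_\gamma$ for the transition kernel of a step of size $\gamma$. The space of laws with finite second moment is $\mathcal P_2$. The relative entropy and the relative Fisher information are
\begin{align*}
\KL(\mu\|\nu)=\int\log\frac\mu\nu\,\dif\mu,\qquad I(\mu\|\nu)=\int\Big|\nabla\log\frac\mu\nu\Big|^2\dif\mu .
\end{align*}
We put $g=\nabla U$. The generator of \eqref{ld} is $\Acal=\Delta-g\cdot\nabla$, and its semigroup is $P_t$. The heat semigroup $G_t=e^{t\Delta}$ is convolution with the density $p_t$ of $N(0,2tI_d)$. These operators act on tensors componentwise. For matrices, $A:B=\sum_{i,j}A_{ij}B_{ij}$ and $|A|^2=A:A$.

Section \ref{s2} states the results. Section \ref{s3} proves the entropy bound and its corollaries, Section \ref{s4} proves the lower bounds, and Section \ref{s5} treats shared noise. Two auxiliary results are proved in the Appendix.

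\section{Assumptions and Main Results}\label{s2}

\begin{assumption}\label{assU}
The gradient $\nabla U$ is $L$-Lipschitz and $\int e^{-U}\dif x<\infty$.
\end{assumption}

\begin{assumption}\label{assG}
The sequence $(\gamma_n)$ is positive and non-increasing, $\gamma_n\to0$, and $\sum\gamma_n=\infty$.
\end{assumption}

Let $\alpha\in[0,L]$ be any number such that
\begin{align}\label{lsi}
2\alpha\,\KL(\mu\|\pi)\leq I(\mu\|\pi)\quad\text{for all }\mu .
\end{align}
The value $\alpha=0$ is always allowed. For universal constants $C_0$ and $C_1$ fixed in the proof, set
\begin{align*}
\eta_0=\frac1{L(2d)^{C_1}},\qquad h(\gamma)=L\gamma\Big(d\log\frac1{L\gamma}\Big)^{C_0},\qquad h_k=h(\gamma_k).
\end{align*}
The function $h$ is increasing on $(0,\eta_0]$. Our first result is uniform in $K$.

\begin{theorem}\label{main}
Let Assumption \ref{assU} hold. Consider PRLMC with independent noise, $\mu_0\in\mathcal P_2$, and non-increasing steps with $\gamma_1\leq\eta_0$. Then for all $n\geq1$,
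\begin{align*}
\sqrt{\KL(\mu_n\|\pi)}\leq{}&e^{-\alpha t_n/4}\Big(\sqrt{\KL(\mu_0\|\pi)}+h_1\Big)+\sum_{k=1}^{n-1}e^{-\alpha(t_n-t_k)/4}(h_k-h_{k+1})\\
&+h_n+\Big(\sum_{k=1}^ne^{-\alpha(t_n-t_k)/2}h_k^5\Big)^{1/2}.
\end{align*}
In particular, with no further assumption on $U$,
\begin{align}\label{free}
\sqrt{\KL(\mu_n\|\pi)}\leq\sqrt{\KL(\mu_0\|\pi)}+2h_1+\Big(\sum_{k=1}^nh_k^5\Big)^{1/2}.
\end{align}
\end{theorem}

\begin{corollary}\label{corTV}
Let Assumptions \ref{assU} and \ref{assG} hold, and let $\sum\gamma_n^p<\infty$ for some $p<5$. Then PRLMC with independent noise satisfies $\TV(\mu_n,\pi)\to0$ for every initial law. This covers $\gamma_n=\gamma_1n^{-\theta}$ with $1/5<\theta\leq1$.
\end{corollary}

\begin{corollary}\label{corLSI}
In the setting of Theorem \ref{main}, let $\alpha>0$, $\kappa=L/\alpha$ and $\gamma_k=\eta\leq\eta_0$ for all $k$. Then
\begin{align*}
\KL(\mu_n\|\pi)\leq3e^{-\alpha\eta n/2}\KL(\mu_0\|\pi)+12\Big(d\log\frac1{L\eta}\Big)^{5C_0}\big\{(L\eta)^2+\kappa(L\eta)^4\big\}.
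\end{align*}
Hence, for $\e\in(0,1)$, a suitable $\eta$ and a universal constant $C$, we have $\KL(\mu_n\|\pi)\leq\e^2$ as soon as
\begin{align*}
n\geq\Big(d\log\frac{4\kappa}\e\Big)^C\Big(\frac\kappa\e+\frac{\kappa^{5/4}}{\sqrt\e}\Big)\log\big(2+\KL(\mu_0\|\pi)\big).
\end{align*}
\end{corollary}

The next theorem shows that these exponents are sharp already for $d=1$. Let
\begin{align*}
U_0(x)=\frac{2\sin x+\sin2x}{12}.
\end{align*}
For $\kappa\geq4$, the potential $U_0(x)+x^2/\kappa$ satisfies Assumption \ref{assU} with $L=1$. By the Holley--Stroock perturbation principle \cite{HS}, it satisfies \eqref{lsi} with $\alpha=1/\kappa$.

\begin{theorem}\label{lower}
There are universal constants $c,C,\gamma_*>0$ such that the following holds for PRLMC with any $K\geq1$ and with either noise.

(i) Let $U(x)=U_0(x)+\log(1+x^2)$ and $\gamma_n=\gamma_1n^{-\theta}$, where $\gamma_1>0$ and $0<\theta<1/5$. Then $\PP(Y_n\to+\infty)>0$ for every initial law. In particular $(\mu_n)$ is not tight.

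(ii) Let $U(x)=U_0(x)+x^2/\kappa$, and let the step $\eta$ be constant with $C\kappa^{-1/2}\leq\eta\leq\gamma_*$. Then $\limsup_n\KL(\mu_n\|\pi)\geq c\kappa\eta^4$ for every $\mu_0\in\mathcal P_2$.

(iii) Let $U$ be as in (ii), with $\kappa\geq C$. There is a Gaussian law $\mu_0$ with $\KL(\mu_0\|\pi)\leq C$ such that, for all non-increasing steps with $\gamma_1\leq\gamma_*$,
\begin{align*}
\KL(\mu_n\|\pi)\geq1\quad\text{for all }n\leq c\kappa^{5/4}.
\end{align*}
\end{theorem}

For shared noise we prove convergence under an additional assumption, which the potential in Theorem \ref{lower}(i) satisfies.

\begin{assumption}\label{assS}
The potential $U$ is smooth, and each of its derivatives of order at least one is bounded.
\end{assumption}

\begin{theorem}\label{shared}
Let Assumptions \ref{assU}, \ref{assG} and \ref{assS} hold. Then $\TV(\mu_n,\pi)\to0$ for every initial law in each of the following cases:

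(i) the scheme is PRLMC, with either noise, and $\sum\gamma_n^5<\infty$;

(ii) the scheme is RLMC and $\sum\gamma_n^7<\infty$.
\end{theorem}

\begin{remark}
Under Assumption \ref{assS}, the critical exponent of the method of \cite{KN} is therefore also $1/5$. For the potential of Theorem \ref{lower}(i) and $1/7<\theta<1/5$, RLMC converges in total variation, while PRLMC escapes to infinity with positive probability for every $K$.
\end{remark}

\begin{remark}
We do not settle the boundary case $\theta=1/5$, and we do not claim that the exponent $7$ is sharp. The power of $d$ is not optimized, so Corollary \ref{corLSI} improves on the earlier bounds when $\kappa$ exceeds a fixed power of $d$.
\end{remark}

\section{Proofs of Theorem \ref{main} and Corollaries \ref{corTV} and \ref{corLSI}}\label{s3}

\subsection{Preliminaries}\label{s31}
Fix a step $\gamma\leq\eta_0$, and put $\delta=\sqrt{L\gamma}$ and $R=100\,d\log(1/\delta)$. We write $A\lesssim B$ if $A\leq R^CB$, where $C$ depends only on the orders of the derivatives and moments involved. Finitely many such $C$ will occur. We take $C_1$ so large that $\delta^{1/2}R^C$ is small for all of them.

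We make the change of variables $x\mapsto x/\sqrt\gamma$ and keep the names $U$, $g$ and $\pi$. Relative entropies are unchanged. The step becomes $1$, $g$ becomes $\delta^2$-Lipschitz, and $\alpha$ in \eqref{lsi} becomes $\alpha\gamma$. One step of the chain is now $x\mapsto x-b(x)+\sqrt2\,\xi$, where the random vector field
\begin{align*}
b(x)=g(x)+\sum_{i=0}^{K-1}H_i\big\{g\big(x-s_ig(x)+\sqrt{2s_i}\,\xi_i\big)-g(x)\big\}
\end{align*}
is independent of $\xi$. Let $Z=1+\sum_iH_i(1+|\xi_i|)$. The moments of $\sum_iH_i$ are bounded uniformly in $K$, so
\begin{align}\label{bb}
\E Z^p\lesssim1,\qquad|b-g|\lesssim\delta^2Z(1+|g|),\qquad\Lip(b)\lesssim\delta^2Z .
\end{align}

Define $\Omega_r=\{x:|g(x)|\leq rR\delta\}$. The distance from $\Omega_r$ to $\Omega_{r+1}^c$ is at least $R/\delta$. Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4.2]$ and to $0$ on $[4.8,\infty)$, and set
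\begin{align*}
\chi=\chi_0\big(|G_{\delta^{-2}}g|/(R\delta)\big).
\end{align*}
We have $|G_{\delta^{-2}}g-g|\leq\sqrt{2d}\,\delta$ and $|\nabla^jG_{\delta^{-2}}g|\lesssim\delta^{j+1}$ for $j\geq1$. Hence $\chi=1$ on $\Omega_4$, $\chi=0$ outside $\Omega_5$, and $|\nabla^j\chi|\lesssim\delta^j$.

The following lemma takes the place of moment estimates. It is a localized form of an inequality used in \cite{CELSZ,BCESZ}.

\begin{lemma}\label{hardy}
For every locally Lipschitz function $\varphi\in L^2(\pi)$,
\begin{align*}
\int_{\Omega_{1/2}^c}\varphi^2|g|^2\dif\pi\leq16\int|\nabla\varphi|^2\dif\pi+\delta^{10}\int\varphi^2\dif\pi .
\end{align*}
\end{lemma}

\begin{proof}
For compactly supported $f$, integration by parts gives $\int f^2|g|^2\dif\pi=\int(2f\nabla f\cdot g+f^2\Delta U)\dif\pi$. By Young's inequality,
\begin{align*}
\int f^2|g|^2\dif\pi\leq4\int|\nabla f|^2\dif\pi+2d\delta^2\int f^2\dif\pi ,
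\end{align*}
and a cutoff extends this to $f\in L^2(\pi)$. Take $f=\varphi\omega$ with $\omega=\exp\{\min(|g|/\delta-R/2,0)\}$, so that $\omega\leq1$ and $|\nabla\omega|\leq\delta\omega$. With $r^2=16+4d$ we get
\begin{align*}
\int\varphi^2\omega^2|g|^2\dif\pi&\leq8\int|\nabla\varphi|^2\dif\pi+\frac{r^2\delta^2}2\int\varphi^2\omega^2\dif\pi\\
&\leq8\int|\nabla\varphi|^2\dif\pi+\frac12\int\varphi^2\omega^2|g|^2\dif\pi+\frac{r^2\delta^2}2e^{2r-R}\int\varphi^2\dif\pi ,
\end{align*}
where we split according to whether $|g|\geq r\delta$. Finally $r^2e^{2r-R}\leq\delta^{10}$, and $\omega=1$ on $\Omega_{1/2}^c$.
\end{proof}

\subsection{Auxiliary results}
Let $b^\flat=b$ if $Z\leq\delta^{-1/2}$, and $b^\flat=g$ otherwise. By \eqref{bb} and Markov's inequality, each $L^p(\PP)$ norm of $b-b^\flat$ is $\lesssim\delta^{10}$ on $\Omega_9$. Put $a=\chi b^\flat$, and let $T$ be the Markov kernel of the random map $x\mapsto x-a(x)$. We will split a step into the jump $T$, followed by a Brownian motion with the remaining drift.

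The key proposition provides a density $\nu$ close to $\pi$ that returns to itself after these two moves, with the help of a very small additional velocity. Its proof is given in Appendix \ref{appA}.

\begin{proposition}\label{ref}
There are probability densities $(\nu_s)_{0\leq s\leq1}$ and vector fields $u_s$ with the following properties, where $\nu=\nu_1$.

(i) We have $\nu_0=\nu T$, and $|\nu_s/\pi-1|\lesssim\delta^2$ for all $s$.

(ii) For $s>0$ the density $\nu_s$ is smooth. The functions $|\nabla\log\nu_s|/(1+|x|)$ and $|\partial_s\log\nu_s|$ are bounded, locally uniformly in $s>0$. Moreover $\nu_s\to\nu_0$ a.e.\ as $s\to0$.

(iii) We have $\partial_s\nu_s=\Delta\nu_s+\dv(\nu_su_s)$, where
\begin{align*}
|u_s|\lesssim\delta^5\ \text{ on }\Omega_2,\qquad|u_s-(1-\chi)g|\lesssim\delta^2(1+|g|)\ \text{ on }\R^d .
\end{align*}

(iv) At each fixed point in the original variables, the ratio $\nu/\pi$ is locally Lipschitz in $\gamma$, and $|\gamma\partial_\gamma(\nu/\pi)|\lesssim\delta^2$.
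\end{proposition}

Write $\nu^\gamma$ for $\nu$ in the original variables.

\begin{proposition}\label{onestep}
If $C_0$, and then $C_1$, are large enough, then for $0<\gamma'\leq\gamma\leq\eta_0$ and $\mu\in\mathcal P_2$,
\begin{gather}
|\log(\nu^\gamma/\pi)|\leq h(\gamma),\qquad|\log(\nu^\gamma/\nu^{\gamma'})|\leq h(\gamma)-h(\gamma'),\label{ratio}\\
\KL(\mu Q_\gamma\|\nu^\gamma)\leq e^{-\alpha\gamma/2}\KL(\mu\|\nu^\gamma)+h(\gamma)^5.\label{step}
\end{gather}
\end{proposition}

\begin{proof}
On $(0,\eta_0]$ we have $h'(\gamma)\geq h(\gamma)/(2\gamma)$. So \eqref{ratio} follows from parts (i) and (iv) of Proposition \ref{ref}.

For \eqref{step} we use the rescaled variables and assume $\KL(\mu\|\nu)<\infty$. Let $X\sim\mu$, the field $b$ and a Brownian motion $B$ be independent. Put
\begin{align*}
\tilde a=b(X)-a(X),\qquad\bar Y_s=X-a(X)-s\tilde a+\sqrt2B_s,\qquad0\leq s\leq1 .
\end{align*}
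The law $q_s$ of $\bar Y_s$ satisfies $q_0=\mu T$, $q_1=\mu Q_\gamma$ and
\begin{align*}
\partial_sq_s=\Delta q_s+\dv\big(q_s\,\E[\tilde a\,|\,\bar Y_s=\cdot\,]\big).
\end{align*}
For $s>0$ it is a Gaussian convolution with finite second moment and finite Fisher information. By Proposition \ref{ref}(ii), the usual chain rule for the entropy \cite[Chapter 10]{AGS} applies. With $I_s=I(q_s\|\nu_s)$, it gives
\begin{align}\label{diss}
\frac\dif{\dif s}\KL(q_s\|\nu_s)&=-I_s-\E\Big[\nabla\log\frac{q_s}{\nu_s}(\bar Y_s)\cdot\big(\tilde a-u_s(\bar Y_s)\big)\Big]\nonumber\\
&\leq-\frac34I_s+\E|\tilde a-u_s(\bar Y_s)|^2 .
\end{align}

We bound the last term. Let $Z'=Z+|B_s|$, so that $|\bar Y_s-X|\lesssim Z'(1+|g(X)|)$. We have $b-a=(1-\chi)b+\chi(b-b^\flat)$ and $\Lip((1-\chi)g)\lesssim\delta^2$. Thus \eqref{bb} and Proposition \ref{ref}(iii) give
\begin{align}\label{crude}
|\tilde a-u_s(\bar Y_s)|\lesssim\delta^2Z'(1+|g(X)|).
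\end{align}
There are three cases. If $X\in\Omega_1$ and $\bar Y_s\in\Omega_2$, then $|\tilde a-u_s(\bar Y_s)|\lesssim|b-b^\flat|(X)+\delta^5$. If $X\in\Omega_1$ and $\bar Y_s\notin\Omega_2$, then $\delta^{-1}\lesssim Z'$, so by \eqref{crude} this case contributes $\lesssim\delta^{10}$. If $X\notin\Omega_1$, then $1+|g(X)|\leq2|g(X)|/\delta$. Altogether,
\begin{align*}
\E|\tilde a-u_s(\bar Y_s)|^2\lesssim\delta^{10}+\delta^2\,\E\big[|g(X)|^2;X\notin\Omega_1\big].
\end{align*}
Given $X\notin\Omega_1$, we have $|g(\bar Y_s)-g(X)|\lesssim\delta Z'|g(X)|$. Hence $|g(\bar Y_s)|\geq|g(X)|/2$ with conditional probability at least $1/2$. Lemma \ref{hardy} with $\varphi=\sqrt{q_s/\nu_s}$ now yields
\begin{align*}
\E\big[|g(X)|^2;X\notin\Omega_1\big]\leq8\int_{\Omega_{1/2}^c}|g|^2\dif q_s\lesssim I_s+\delta^{10}.
\end{align*}
By Proposition \ref{ref}(i) and the Holley--Stroock principle, $I_s\geq\alpha\gamma\KL(q_s\|\nu_s)$. So \eqref{diss} becomes
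\begin{align}\label{gron}
\frac\dif{\dif s}\KL(q_s\|\nu_s)\leq-\frac12I_s+R^C\delta^{10}\leq-\frac{\alpha\gamma}2\KL(q_s\|\nu_s)+h(\gamma)^5 .
\end{align}

It remains to examine $s\to0$. By the data processing inequality,
\begin{align*}
\KL(q_s\|G_s\nu_0)\leq\KL(q_0\|\nu_0)+\tfrac s4\E|\tilde a|^2\leq\KL(\mu\|\nu)+\tfrac s4\E|\tilde a|^2 .
\end{align*}
In the same way $\KL(q_s\|G_sq_0)\to0$, so $q_s\to q_0$ in total variation. The function $\log(G_s\nu_0/\nu_s)$ tends to $0$ a.e.\ and is bounded by a multiple of $1+|x|^2$, and the variables $|\bar Y_s|^2$ are uniformly integrable. Therefore $\limsup_{s\to0}\KL(q_s\|\nu_s)\leq\KL(\mu\|\nu)$. Integrating \eqref{gron} gives \eqref{step}.
\end{proof}

The next lemma reduces convergence to tightness. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{tight}
Let Assumptions \ref{assU} and \ref{assG} hold. For RLMC, and for PRLMC with either noise, tightness of $(\mu_n)$ implies $\TV(\mu_n,\pi)\to0$.
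\end{lemma}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu,\nu'$ be probability densities such that $f=\log(\nu/\nu')$ satisfies $|f|\leq\epsilon$. Hoeffding's lemma gives $0=\log\nu(e^{-f})\leq-\nu(f)+\epsilon^2/2$. Pinsker's inequality gives $\mu(f)-\nu(f)\leq\epsilon\sqrt{2\KL(\mu\|\nu)}$. Since $\KL(\mu\|\nu')=\KL(\mu\|\nu)+\mu(f)$, we obtain
\begin{align}\label{change}
\sqrt{\KL(\mu\|\nu')}\leq\sqrt{\KL(\mu\|\nu)}+\epsilon .
\end{align}
Put $x_0=\sqrt{\KL(\mu_0\|\pi)}$ and $x_k=\sqrt{\KL(\mu_k\|\nu^{\gamma_k})}$. Put also $\epsilon_1=h_1$ and $\epsilon_k=h_{k-1}-h_k$ for $k\geq2$. All $\mu_k$ lie in $\mathcal P_2$, so Proposition \ref{onestep} and \eqref{change} give
\begin{align*}
x_k^2\leq e^{-\alpha\gamma_k/2}(x_{k-1}+\epsilon_k)^2+h_k^5 .
\end{align*}
By induction and the triangle inequality in $\R^2$, we have $x_k\leq y_k+z_k$, where $y_0=x_0$, $z_0=0$ and
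\begin{align*}
y_k=e^{-\alpha\gamma_k/4}(y_{k-1}+\epsilon_k),\qquad z_k^2=e^{-\alpha\gamma_k/2}z_{k-1}^2+h_k^5 .
\end{align*}
Finally $\sqrt{\KL(\mu_n\|\pi)}\leq x_n+h_n$ by \eqref{change}. Solving the two recursions proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corTV}]
Choose $n_0\geq1$ with $\gamma_{n_0}\leq\eta_0$. The law $\mu_{n_0}$ has a density. So for any $\e>0$ it is within total variation distance $\e$ of a law $\mu'$ with a bounded, compactly supported density. Since $\sum_{k>n_0}h_k^5<\infty$, \eqref{free} shows that the chain started from $\mu'$ at time $n_0$ has bounded entropy relative to $\pi$. Its laws are therefore tight. As $\e$ is arbitrary, $(\mu_n)$ is tight, and Lemma \ref{tight} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corLSI}]
For constant steps, the last sum in Theorem \ref{main} is at most $4h(\eta)^5/(\alpha\eta)$. Squaring gives the first claim. For the second, take $L\eta=\min(\e,\sqrt\e\,\kappa^{-1/4})\,(d\log(4\kappa/\e))^{-C'}$ with a large universal constant $C'$.
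\end{proof}

\section{Lower bounds for PRLMC}\label{s4}

In this section and the next we use the original variables. Put $\rho=0$ for independent noise and $\rho=1$ for shared noise. Let $\lambda$ be the uniform measure on $\{s_0,\dots,s_{K-1}\}$, and let $m_j=\int s^j\lambda(\dif s)$.

\subsection{Auxiliary results}
Let $U$ and $\varphi$ be smooth, with bounded derivatives of all positive orders. Taylor's formula gives
\begin{align}\label{expand}
Q_\gamma\varphi=\varphi+\gamma\Acal\varphi+\gamma^2\Acal_2\varphi+\gamma^3\Acal_3\varphi+O(\gamma^4),
\end{align}
uniformly in $x$ and $K$. Odd powers of $\sqrt\gamma$ vanish by the symmetry of Gaussian laws. The $\Acal_j$ are differential operators without constant term. Their coefficients are polynomials in the derivatives of $U$, bounded uniformly in $K$.

For ULA, $2\Acal_2$ is the square of $\Acal$ with $g$ frozen, so $2\Acal_2\varphi=\Acal^2\varphi+\Acal g\cdot\nabla\varphi+2\nabla g:\nabla^2\varphi$. The midpoints add $-m_1(\Acal g\cdot\nabla\varphi+2\rho\nabla g:\nabla^2\varphi)$ to $\Acal_2\varphi$. Define
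\begin{align*}
W=\tfrac12|g|^2-\Delta U,\qquad\vartheta=\tfrac12+(1-2\rho)m_1 .
\end{align*}
Then $e^{U}\dv(e^{-U}\nabla g)=\Acal g=-\nabla W$, and integration by parts gives
\begin{align}\label{first}
\int e^{-U}\Acal_2\varphi\,\dif x=\vartheta\int e^{-U}\nabla W\cdot\nabla\varphi\,\dif x .
\end{align}
This holds for compactly supported $\varphi$. It also holds with integrals over one period, when $d=1$ and $U$ and $\varphi'$ are periodic.

In the rest of this section, constants do not depend on $K$, $\rho$ or $\kappa$. Let $Q^\circ_\gamma$ be the kernel of PRLMC for the potential $U_0$, and let $f(x)=\int_0^xe^{U_0(y)}\dif y$. This function is harmonic for the diffusion with potential $U_0$. The next lemma shows that the scheme has a drift of order $\gamma^2$ per unit time.

\begin{lemma}\label{current}
There are constants $c_0,\gamma_*>0$ and periodic functions $f_1,f_2$, bounded in every $\mathcal C^j$ uniformly in $K$, such that $F_\gamma=f+\gamma f_1+\gamma^2f_2$ satisfies, for $0<\gamma\leq\gamma_*$,
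\begin{align*}
Q^\circ_\gamma F_\gamma-F_\gamma\geq2c_0\gamma^3,\qquad\tfrac12\leq F_\gamma'\leq2,\qquad\partial_\gamma F_\gamma\leq0 .
\end{align*}
\end{lemma}

\begin{proof}
Here $U=U_0$, so $g=(\cos x+\cos2x)/6$. Let $\langle\cdot\rangle$ denote the mean over a period. A direct computation gives $\iota:=\langle gg'^2\rangle=1/288$.

For periodic $\psi$, the equation $\Acal\varphi=\psi$ has a periodic solution if and only if $\langle e^{-U}\psi\rangle=0$. By \eqref{first}, $\langle e^{-U}\Acal_2f\rangle=\vartheta\langle W'\rangle=0$. So we can solve
\begin{align*}
\Acal f_1=-\Acal_2f,\qquad\Acal f_2=v-\Acal_3f-\Acal_2f_1,
\end{align*}
where the constant $v$ is determined by the solvability condition. As $\Acal f=0$, \eqref{expand} gives $Q^\circ_\gamma F_\gamma-F_\gamma=v\gamma^3+O(\gamma^4)$. Subtracting a large constant from $f_1$ ensures $\partial_\gamma F_\gamma\leq0$. It remains to bound $v$ from below. By \eqref{first}, $\langle e^{-U}\Acal_2f_1\rangle=-\vartheta\langle e^{-U}W\Acal f_1\rangle$, so
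\begin{align}\label{vel}
v\langle e^{-U}\rangle=\big\langle e^{-U}(\Acal_3f+\vartheta W\Acal_2f)\big\rangle .
\end{align}

Let $(z,y)$ be Gaussian with means $-\gamma sg(x)$ and $-\gamma tg(x)$, variances $2\gamma s$ and $2\gamma t$, and covariance $2\gamma r$. Define
\begin{align*}
\Psi(s,t,r)=e^{-U(x)}\,\E\big[(g(x+z)-g(x))f'(x+y)\big].
\end{align*}
Apply It\^o's formula to the Euler part of the step, using $f''=gf'$, and Taylor's formula to the midpoint correction. This gives
\begin{align}\label{qf}
e^{-U}(Q^\circ_\gamma f-f)=\gamma\int_0^1\Psi(s,s,s)\dif s-\gamma\int\Psi(s,1,\rho s)\lambda(\dif s)+\gamma^3\varsigma\,gg'^2+O(\gamma^4),
\end{align}
where $\varsigma=\E(\sum_iH_i\sqrt{s_i}\,\xi_i)^2$. To expand $\Psi$, write
\begin{align*}
e^{-U(x)}f'(x+y)=e^{gy}\big(1+\tfrac12g'y^2+\tfrac16g''y^3+\cdots\big),
\end{align*}
with $g$ and its derivatives evaluated at $x$. We have $\E e^{gy}=1$, and tilting by $e^{gy}$ changes the means of $z$ and $y$ to $\gamma(2r-s)g$ and $\gamma tg$. Hence $\Psi=\gamma\Psi_1+\gamma^2\Psi_2+O(\gamma^3)$, where
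\begin{align*}
\Psi_1=(2r-s)gg'+sg'',\qquad\Psi_2=\tfrac12(2r-s)^2g^2g''+t(4r-s)gg'^2+\Psi_2^0 .
\end{align*}
Here $\Psi_2^0$ is a linear combination of $gg'''$, $g'g''$ and $g''''$, which have mean zero. Since $\langle g^2g''\rangle=-2\iota$ and $\langle Wgg'\rangle=\langle Wg''\rangle=-\iota$, we get
\begin{align*}
\langle\Psi_2+\vartheta W\Psi_1\rangle=\big\{t(4r-s)-(2r-s)^2-2\vartheta r\big\}\iota .
\end{align*}
By \eqref{vel} and \eqref{qf}, $v\langle e^{-U}\rangle=c_K\iota$ with
\begin{align*}
c_K=\tfrac23-\vartheta-(4\rho-1)m_1+m_2+2\rho\vartheta m_1+\varsigma .
\end{align*}
For independent noise, $\varsigma=m_1$, and so $c_K=\frac16+m_1+m_2$. For shared noise,
\begin{align*}
\varsigma=m_1+\frac1{K^2}\sum_{i\neq j}\min(s_i,s_j)=m_1+\frac{(K-1)(K-2)}{3K^2}.
\end{align*}
Using $m_1=\frac{K-1}{2K}$ and $m_2=\frac{(K-1)(2K-1)}{6K^2}$, we find $c_K=\frac16+\frac{(K-1)(K-2)}{6K^2}$. In both cases $c_K\geq\frac16$.
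\end{proof}

Now let $U=U_0+w$. Let $Y$ and $Y^\circ$ be the results of one step from $x$ for $U$ and for $U_0$, with the same random variables. Then $Y-Y^\circ=-\gamma(w'(x)+\zeta)$, where
\begin{align*}
\zeta=\sum_iH_i\big\{w'(\hat Y_i)-w'(x)+U_0'(\hat Y_i)-U_0'(\hat Y_i^\circ)\big\},\qquad|\hat Y_i-\hat Y_i^\circ|\leq\gamma|w'(x)| .
\end{align*}
Let $\Lambda\in[\frac12,2]$ be the mean of $F_\gamma'$ on the segment from $Y^\circ$ to $Y$. Lemma \ref{current} gives
\begin{align}\label{pert}
Q_\gamma F_\gamma(x)-F_\gamma(x)\geq2c_0\gamma^3-\gamma\,\E\big[\Lambda(w'(x)+\zeta)\big].
\end{align}

\subsection{Proof of Theorem \ref{lower}}
Put $V_n=F_{\gamma_n}(Y_n)$, with $\gamma_0=\gamma_1$. Once $\gamma_{n-1}\leq\gamma_*$, we have $F_{\gamma_n}(Y_{n-1})\geq V_{n-1}$ by Lemma \ref{current}. We decrease $\gamma_*$ when necessary.

\begin{proof}[Proof of part (i)]
For $w=\log(1+x^2)$ we have $|w'(y)|\leq C(1+|y-x|)/(1+|x|)$. So for large $n$, \eqref{pert} gives
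\begin{align}\label{sub}
V_n-V_{n-1}\geq M_n-M_{n-1}+2c_0\gamma_n^3-\frac{C\gamma_n}{1+|Y_{n-1}|},
\end{align}
where $M$ is a martingale whose $n$-th increment has conditional variance at most $C\gamma_n$. Let $S_n=\sum_{k\leq n}\gamma_k^3$, which is of order $n^{1-3\theta}$. Since $\theta<1/5$,
\begin{align*}
\sum_n\gamma_nS_n^{-2}<\infty,\qquad\gamma_n^2S_{n-1}\to\infty .
\end{align*}
Take $n_0$ large. By the first relation and the H\'ajek--R\'enyi inequality, given the past up to time $n_0$, with probability at least $1/2$ we have $|M_n-M_{n_0}|\leq c_0S_n/2$ for all $n\geq n_0$. By the second relation, for $n>n_0$ the last term in \eqref{sub} is at most $c_0\gamma_n^3$ in absolute value whenever $V_{n-1}\geq c_0S_{n-1}/2$. The event $V_{n_0}\geq c_0S_{n_0}$ has positive probability, because a step is an Euler step with positive probability. On the intersection of the two events, induction gives $V_n\geq c_0S_n/2$ for all $n\geq n_0$. Hence $Y_n\to+\infty$.
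\end{proof}

For the remaining parts put $r=\kappa/2$. Then $w'(x)=x/r$ and $(\E\zeta^2)^{1/2}\leq C(\gamma|x|+1)/r$.

\begin{proof}[Proof of part (ii)]
We have $\E\Lambda=f'(x)+O(\eta+\eta|x|/r)$. So \eqref{pert} gives
\begin{align}\label{avg}
\frac{Q_\eta F_\eta(x)-F_\eta(x)}\eta\geq2c_0\eta^2-\frac{xf'(x)}r-C\Big(\frac{\eta|x|}r+\frac{\eta x^2}{r^2}+\frac1r\Big).
\end{align}
Let $\ell_n=\sqrt{\KL(\mu_n\|\pi)}$ and $\ell=\limsup\ell_n$. We may assume $\ell\leq\eta^2\sqrt r$. Since $f'e^{-U_0}=1$, the function $xf'(x)$ has mean zero under $\pi$. Both $x$ and $xf'(x)$ are sub-Gaussian under $\pi$ at scale $\sqrt r$. The variational formula for the entropy therefore gives
\begin{align*}
\E[Y_nf'(Y_n)]\leq C\sqrt r\,\ell_n,\qquad\E Y_n^2\leq Cr(1+\ell_n^2).
\end{align*}
Integrate \eqref{avg} against $\mu_n$ and take Ces\`aro means. The left side telescopes and tends to $0$. Hence
\begin{align*}
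2c_0\eta^2\leq C\Big(\frac\ell{\sqrt r}+\frac\eta{\sqrt r}+\frac1r+\eta^5\Big).
\end{align*}
If $\eta\sqrt r$ is large and $\eta$ is small, the last three terms contribute at most $c_0\eta^2$. So $\ell\geq c\eta^2\sqrt r$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $\mu_0=N(A\sqrt r,r)$, where $A\geq1$ is a constant to be chosen and $r\geq A^2$. Then $\KL(\mu_0\|\pi)\leq(A^2+1)/2$. The constants below do not depend on $A$. Since $U_0'$ is bounded, $\E Y_n^2\leq(1-\gamma_n/r)\E Y_{n-1}^2+C\gamma_nr$, and so $\E Y_n^2\leq Cr^2$.

We first bound the negative part of $V_n$. If $F_\gamma(x)<0$, then $x\leq C$, and \eqref{pert} gives $Q_\gamma F_\gamma-F_\gamma\geq(\gamma/r)\{c(F_\gamma)_--C\}$ at $x$. For every $x$ we have $\E(F_\gamma(Y)-F_\gamma(x))^2\leq C\gamma+C\gamma^2x^2/r^2$. The inequality $(s+t)_-^2\leq s_-^2-2s_-t+t^2$ now gives
\begin{align*}
\E(V_n)_-^2\leq(1-c\gamma_n/r)\,\E(V_{n-1})_-^2+C\gamma_n .
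\end{align*}
Hence $\E(V_n)_-^2\leq Cr$.

Next, $|x|\leq C(1+F_\gamma(x)+2F_\gamma(x)_-)$. So \eqref{pert} yields
\begin{align*}
\E V_n\geq(1-C_2\gamma_n/r)\,\E V_{n-1}+2c_0\gamma_n^3-C\gamma_n/\sqrt r
\end{align*}
for some constant $C_2$. Iterating,
\begin{align*}
\E V_n\geq cA\sqrt r\,e^{-2C_2t_n/r}+2c_0\sum_{k=1}^n\gamma_k^3e^{-2C_2(t_n-t_k)/r}-C\sqrt r .
\end{align*}
Let $n\leq A^{-1/2}r^{5/4}$. If $t_n\leq r$, the first term is at least $cA\sqrt r$. If $t_n>r$, the steps with $t_n-t_k\leq r$ have total length at least $r$. By H\"older's inequality their cubes sum to at least $r^3/n^2\geq A\sqrt r$. In both cases $\E|Y_n|\geq(cA-C)\sqrt r$. On the other hand,
\begin{align*}
\E|Y_n|/\sqrt r\leq\KL(\mu_n\|\pi)+\log\pi\big(e^{|x|/\sqrt r}\big)\leq\KL(\mu_n\|\pi)+C .
\end{align*}
A large choice of $A$ completes the proof.
\end{proof}

\section{Poisson and uniform midpoints with shared noise}\label{s5}

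In this section Assumption \ref{assS} holds, and constants may depend on $U$ and $d$.

\subsection{Auxiliary results}
For small $\gamma$, define a probability density $\bar\nu^\gamma$ and an integer $m$ by
\begin{align*}
\bar\nu^\gamma&\propto(1+\vartheta\gamma W)\pi,&m&=3,&&\text{for PRLMC},\\
\bar\nu^\gamma&\propto\big(1-\tfrac1{12}\gamma^2|\nabla g|^2\big)\pi,&m&=4,&&\text{for RLMC}.
\end{align*}

\begin{lemma}\label{weak}
For $\varphi\in\mathcal C_c^\infty$ we have $\bar\nu^\gamma(Q_\gamma\varphi-\varphi)=O(\gamma^m)$.
\end{lemma}

\begin{proof}
For PRLMC this follows from \eqref{expand} and \eqref{first}, because $\pi(W\Acal\varphi)=-\pi(\nabla W\cdot\nabla\varphi)$.

For RLMC, let $X$ solve \eqref{ld} from $x$, and let $\hat X_s=x-sg(x)+\sqrt2B_s$. One step of \eqref{rlmc} equals $X_\gamma+D_1+D_2$, where
\begin{align*}
D_1=\int_0^\gamma\big(g(X_s)-g(\hat X_s)\big)\dif s,\qquad D_2=\int_0^\gamma g(\hat X_s)\dif s-\gamma g(\hat X_{\tau\gamma}).
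\end{align*}
In every $L^p$,
\begin{align*}
D_1=-\int_0^\gamma\!\!\int_0^s\nabla g(X_s)\big(g(X_r)-g(x)\big)\dif r\,\dif s+O(\gamma^4).
\end{align*}
With $\Phi=\nabla g\,\nabla\varphi$, It\^o's formula then gives
\begin{align*}
\E[D_1\cdot\nabla\varphi(X_\gamma)]=-\frac{\gamma^3}6\big(\Acal g\cdot\Phi+2\nabla g:\nabla\Phi\big)+O(\gamma^{7/2}).
\end{align*}
Next, $\E[D_2\,|\,B]=0$, and $D_2=\sqrt2\,\nabla g(x)(\int_0^\gamma B_s\dif s-\gamma B_{\tau\gamma})+O(\gamma^2)$. The vector in brackets has covariance $(\frac12-\frac13)\gamma^3I_d$. Therefore
\begin{align*}
Q_\gamma\varphi-P_\gamma\varphi=-\frac{\gamma^3}6\big(\Acal g\cdot\Phi+2\nabla g:\nabla\Phi-(\nabla g)^2:\nabla^2\varphi\big)+O(\gamma^4),
\end{align*}
where we used that only integer powers of $\gamma$ occur. Now $\pi(\Acal g\cdot\Phi)=-\pi(\nabla g:\nabla\Phi)$, and by the symmetry of $\nabla^3U$,
\begin{align*}
\nabla g:\nabla\Phi-(\nabla g)^2:\nabla^2\varphi=\tfrac12\nabla|\nabla g|^2\cdot\nabla\varphi .
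\end{align*}
Thus $\pi(Q_\gamma\varphi-\varphi)=\frac1{12}\gamma^3\pi(|\nabla g|^2\Acal\varphi)+O(\gamma^4)$. The correction in $\bar\nu^\gamma$ cancels this term.
\end{proof}

\subsection{Proof of Theorem \ref{shared}}
Write one step as $x\mapsto x+S(x)$. Let $Z$ be one plus the number of selected midpoints plus the sum of the norms of the standard Gaussian vectors used. Then $|S|\leq C\sqrt\gamma Z$ and $|\nabla^jS|\leq C_j\gamma Z$ for $j\geq1$. Replace $S$ by $0$ on the event $Z>\gamma^{-1/4}$, whose probability is $O(\gamma^j)$ for every $j$. Call the resulting kernel $Q^\flat$, and write $\nu=\bar\nu^\gamma$.

We have $\nu Q^\flat-\nu=\dv J$, where $J=-\E\int_0^1(\mathrm{id}+tS)_\#(\nu S)\,\dif t$. By the change of variables formula and Taylor's formula, $J/\pi$ has an asymptotic expansion in powers of $\sqrt\gamma$, with coefficients $v_j$ and remainders bounded in $\mathcal C^1$. Lemma \ref{weak} shows that $\dv(\pi v_j)=0$ for $j<2m$. Dropping these terms, we obtain
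\begin{align*}
\Theta:=\nu Q^\flat-\nu=\gamma^m\dv(\pi v),\qquad|v|+|\nabla v|\leq C,\qquad|\Theta|\leq C\gamma^m\pi .
\end{align*}

Let $\KL(\mu\|\nu)<\infty$. Put $\psi_0=\mu/\nu$, $\psi_1=\mu Q^\flat/\nu Q^\flat$ and $\Gamma(\dif x,\dif y)=\nu(\dif x)Q^\flat(x,\dif y)$. The difference
\begin{align*}
\mathcal D=\KL(\mu\|\nu)-\KL(\mu Q^\flat\|\nu Q^\flat)
\end{align*}
is the entropy of $\psi_0(x)\Gamma$ relative to $\psi_1(y)\Gamma$. By Pinsker's inequality, $\int|\psi_0(x)-\psi_1(y)|\dif\Gamma\leq\sqrt{2\mathcal D}$. Moreover,
\begin{align}\label{minor}
\Gamma(\dif x,\dif y)\geq c\gamma^{-d/2}1_{\{|x-y|\leq\sqrt\gamma\}}\pi(y)\,\dif x\,\dif y .
\end{align}
Indeed, with probability bounded below, at most one midpoint is selected, its time is at most $1/2$, and its Gaussian vector has norm at most $1$. Given these data, the untruncated step is Gaussian, with mean within $C\sqrt\gamma$ of $x$ and variance between $\gamma$ and $2\gamma$ in each coordinate.

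Let $\bar\psi$ be the convolution of $\psi_0$ with a standard mollifier of radius $\sqrt\gamma$. Then
\begin{align*}
|\bar\psi(y)-\psi_1(y)|+\sqrt\gamma\,|\nabla\bar\psi(y)|\leq C\gamma^{-d/2}\int_{|x-y|\leq\sqrt\gamma}|\psi_0(x)-\psi_1(y)|\dif x .
\end{align*}
Together with \eqref{minor}, this gives
\begin{align*}
\int\psi_1\Theta\,\dif y=\int(\psi_1-\bar\psi)\Theta\,\dif y-\gamma^m\int v\cdot\nabla\bar\psi\,\dif\pi\leq C\gamma^{m-1/2}\sqrt{\mathcal D}.
\end{align*}
Since $(1+t)\log(1+t)\leq t+t^2$, we conclude that
\begin{align}\label{growth}
\KL(\mu Q^\flat\|\nu)\leq\KL(\mu\|\nu)-\mathcal D+\int\psi_1\Theta\,\dif y+C\gamma^{2m}\leq\KL(\mu\|\nu)+C\gamma^{2m-1}.
\end{align}

By hypothesis $\sum\gamma_n^{2m-1}<\infty$, and clearly $|\log(\bar\nu^\gamma/\bar\nu^{\gamma'})|\leq C|\gamma-\gamma'|$. Fix $\e>0$. Choose $n_0$ so large that \eqref{growth} applies after time $n_0$, and that the truncation acts after time $n_0$ with probability at most $\e$. The law $\mu_{n_0}$ has a density, so it is within total variation distance $\e$ of a law of finite relative entropy. By \eqref{growth}, the truncated chain started from this law has bounded entropy relative to $\pi$, so its laws are tight. They are within $2\e$ of $\mu_n$. Hence $(\mu_n)$ is tight, and Lemma \ref{tight} completes the proof.\qed

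\begin{appendix}
\section{Proof of Proposition \ref{ref}}\label{appA}

We use the rescaled variables of Section \ref{s31}, and the notation $\lambda$, $m_1$ of Section \ref{s4}. The symbol $O_m$ stands for a scalar or tensor function whose norm is $\lesssim\delta^m$ on the set under consideration. The symbol $\partial$ stands for a first-order partial derivative in the sense of distributions; sums over coordinates are understood. We write $f\in\Bcal_m$ if $f$ vanishes outside $\Omega_9$ and $|f|\lesssim\delta^m\pi$. Put $N=\delta^{-2}R^{-4}$ and $M=\int_0^1G_t\dif t$.

\subsection{Three lemmas}

\begin{lemma}\label{heat}
(i) If $f\in\Bcal_m$ and $0<t\leq3N$, then $|\nabla^jG_tf|\lesssim\delta^mt^{-j/2}\pi$ on $\R^d$. For $t=1$ this remains true if the kernel $p_1(z-x)$ is replaced by $p_1(z-x+\zeta(x))$ with $|\zeta|\leq1/R$.

(ii) If $|f|\lesssim\pi$ and $f=0$ on $\Omega_3$, then $|\nabla^jG_tf|\lesssim\delta^{10}\pi$ on $\Omega_2$ for $0<t\leq1$.
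\end{lemma}

\begin{proof}
If $x$ or $z$ lies in $\Omega_9$, then $\pi(x)/\pi(z)\leq\exp(9R\delta|x-z|+\delta^2|x-z|^2/2)$. For $x-z=\sqrt{2t}\,\xi$ and $t\leq3N$, this is at most $\exp(23|\xi|/R+3|\xi|^2/R^4)$. As $R\geq100d$, this has a bounded second moment when $\xi$ is standard Gaussian. Derivatives of the kernel contribute $t^{-j/2}$ times a polynomial in $\xi$, and the shift contributes a factor at most $e^{|\xi|/R}$. This proves (i). In (ii), only $|\xi|\geq R/(\delta\sqrt{2t})$ contributes, and the Gaussian tail bound gives the claim.
\end{proof}

\begin{lemma}\label{kernel}
Let $\phi$ have Fourier transform $|k|^2/(e^{|k|^2}-1)$. Then $\phi$ is an even Schwartz function, $\int\phi=1$, $\int\phi(y)\,y\otimes y\,\dif y=I_d$ and $M\phi=p_1$. Moreover $\int(1+|y|)^l|\nabla^j\phi(y)|\dif y\lesssim1$ for all $j$ and $l$.
\end{lemma}

\begin{proof}
The symbol of $M$ is $(1-e^{-|k|^2})/|k|^2$, and $z/(e^z-1)=1-z/2+O(z^2)$. So only the last claim needs proof. The Euler--Maclaurin formula gives
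\begin{align*}
\frac z{e^z-1}=\sum_{i\geq1}ze^{-iz}=q_n(z)e^{-z}+\int_1^\infty\beta_n(t)z^{n+1}e^{-tz}\dif t,
\end{align*}
where the polynomial $q_n$ and the bounded function $\beta_n$ do not depend on $d$. Thus $\phi=q_n(-\Delta)p_1+\int_1^\infty\beta_n(t)(-\Delta)^{n+1}p_t\,\dif t$. For $t\geq1$ we have $\int(1+|y|)^l|\nabla^j\Delta^{n+1}p_t|\dif y\lesssim t^{l/2-n-1}$. It suffices to take $n>l/2$.
\end{proof}

We use the truncation $\phi^\flat(y)=\phi(y)\chi_0(\delta|y|^2)$, which is supported in $|y|\leq3\delta^{-1/2}$. By Lemma \ref{kernel},
\begin{align}\label{trunc}
\int(1+|y|)^l|\nabla^j(\phi-\phi^\flat)|\dif y\lesssim\delta^{10}.
\end{align}

The next identity is the cancellation that replaces higher derivatives of $U$.

\begin{lemma}\label{pair}
Let $f$ be a Lipschitz real function, let $z\in\R^d$, and put $f_z(x)=f(x+z)-f(x)$ and $E(x)=f_z(x)\nabla f(x+z)$. Then
\begin{align*}
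\{f(x+z)+f(x-z)-2f(x)\}\nabla f(x)=(z\cdot\nabla)\int_0^1E(x-tz)\dif t-\frac12\nabla f_z^2(x).
\end{align*}
In particular, the left side is a sum of derivatives of functions bounded by $\Lip(f)^2|z|^2$. Only the values of $f$ near the segment from $x-z$ to $x+z$ are involved.
\end{lemma}

\begin{proof}
The left side equals $f_z(x)\nabla f(x)-E(x-z)$, and $f_z\nabla f=E-f_z\nabla f_z$.
\end{proof}

\subsection{A first approximation}
Define
\begin{align*}
V=\int G_sU\,\lambda(\dif s)-\Big(\frac{m_1}2-\frac14\Big)|G_1g|^2,\qquad v=\nabla V,\qquad\sigma=e^{-V},\qquad\varrho=\phi^\flat*\sigma .
\end{align*}
On $\Omega_9$ we have $V-U=O_2$, $v=O_1$ and $\nabla v=O_2$. Hence $\sigma=\pi(1+O_2)$, $\nabla\sigma=\sigma O_1$ and $\nabla^2\sigma=\sigma O_2$ there. Put
\begin{align*}
\Phi=\nabla\sigma+\varrho\,\E b+\tfrac12\dv\big(\varrho\,\E[b\otimes b]\big).
\end{align*}
Call a vector field on the interior of $\Omega_8$ \emph{negligible} if it has the form $O_5+\partial O_4+\partial^2O_3$. Write $\equiv$ for equality up to a negligible field. By Leibniz's rule, $\sigma^{-1}\partial(\sigma O_4)$ and $\sigma^{-1}\partial^2(\sigma O_3)$ are negligible.

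\begin{lemma}\label{negl}
The field $\Phi/\sigma$ is negligible.
\end{lemma}

\begin{proof}
\emph{Step 1: squares.} For $s\leq1$ we have $G_sg-g=\dv\int_0^sG_t\nabla g\,\dif t=\partial O_2$. Hence also $v-g=\partial O_2+O_3$. If $f=O_1$ and $\nabla f=O_2$, then $f\cdot(\partial O_2+O_3)=\partial O_3+O_4$, and the gradient of this function is negligible. Consequently
\begin{align}\label{sq}
\nabla|G_1g|^2\equiv\nabla(g\cdot G_sg)\equiv\nabla|v|^2\equiv\nabla|g|^2 .
\end{align}
Apply Lemma \ref{pair} to each component of $g$, and average over $z$ with density $p_s$. This gives $\nabla g\,(G_sg-g)=\partial O_4$. Since $\nabla g$ is symmetric,
\begin{align}\label{hg}
(G_s\nabla g)g=\nabla(g\cdot G_sg)-\nabla g\,G_sg\equiv\tfrac12\nabla|g|^2 .
\end{align}

\emph{Step 2: the mean drift.} We have $\E b(x)=\int(G_sg)(x-sg(x))\lambda(\dif s)$. As $|\nabla^3G_sg|\lesssim\delta^2/s$, Taylor's formula gives
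\begin{align*}
(G_sg)(x-sg)=G_sg-s(G_s\nabla g)g+\frac{s^2}2\sum_{j,k}g_jg_k\,\partial_k(G_s\partial_jg)+O_5 .
\end{align*}
The sum is $\partial O_4+O_5$. Therefore $\E b-v=O_3$, and by \eqref{sq} and \eqref{hg},
\begin{align}\label{mean}
\E b-v\equiv-\frac{m_1}2\nabla|g|^2+\Big(\frac{m_1}2-\frac14\Big)\nabla|g|^2=-\frac14\nabla|g|^2 .
\end{align}
By \eqref{bb}, $\E|b-v|^2=O_4$. It follows that $\E[b\otimes b]=v\otimes v+O_4$.

\emph{Step 3: the convolution.} Let $[\,\cdot\,]$ denote integration against $\phi^\flat(y)(1-t)\,\dif y\,\dif t$ over $\R^d\times[0,1]$. By Lemma \ref{kernel} and \eqref{trunc}, $[y\otimes y]=\frac12I_d+O_{10}$. Put $v_y=y\cdot v$. Taylor's formula gives
\begin{align*}
\varrho-\sigma=\big[(y\cdot\nabla)^2\sigma(x+ty)\big]+\sigma O_{10}=-\dv w+\sigma O_{10},\qquad w=\big[y\,(\sigma v_y)(x+ty)\big].
\end{align*}
In particular $\varrho-\sigma=\sigma O_2$. With the convention $\dv(w\otimes v)=(\dv w)v+(w\cdot\nabla)v$, we get
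\begin{align}\label{stress}
(\varrho-\sigma)v+\tfrac12\dv(\sigma v\otimes v)=-\dv\big((w-\tfrac12\sigma v)\otimes v\big)+(w\cdot\nabla)v+\sigma O_{10}.
\end{align}
For $f=\sigma v$ we have $\nabla f=\sigma O_2$ and
\begin{align*}
f(x+z)-f(x)-(z\cdot\nabla)f(x)=(z\cdot\nabla)\int_0^1(1-r)\,(z\cdot\nabla)f(x+rz)\dif r .
\end{align*}
Take $z=ty$. As $\phi^\flat$ is even, this shows that $w-\frac12\sigma v=\partial(\sigma O_2)+\sigma O_{10}$. Hence $(w-\frac12\sigma v)\otimes v=\partial(\sigma O_3)+\sigma O_4$. So the first term on the right of \eqref{stress} is $\sigma$ times a negligible field.

Since $v$ is a gradient, the second term equals $[\sigma(x+ty)\,v_y(x+ty)\nabla v_y(x)]$. Insert $\sigma(x+ty)=\sigma(x)(1-tv_y(x)+|y|^2O_2)$. The resulting term $tv_y(x)^2\nabla v_y(x)$ is odd in $y$ and integrates to zero. Thus
\begin{align*}
\sigma^{-1}(w\cdot\nabla)v=\big[v_y(x+ty)\nabla v_y(x)\big]+O_5\equiv\big[v_y(x)\nabla v_y(x)\big]\equiv\tfrac14\nabla|v|^2 .
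\end{align*}
In the middle step we symmetrized in $y$ and applied Lemma \ref{pair} to $v_y$.

\emph{Step 4.} By Steps 2 and 3,
\begin{align*}
\Phi=(\varrho-\sigma)v+\tfrac12\dv(\sigma v\otimes v)+\sigma(\E b-v)+\partial(\sigma O_4)+\sigma O_5 .
\end{align*}
So \eqref{mean} and \eqref{sq} give $\Phi/\sigma\equiv\frac14\nabla|v|^2-\frac14\nabla|g|^2\equiv0$.
\end{proof}

\subsection{Removing the negligible terms}
Define on all of $\R^d$
\begin{align}\label{defJ}
J=G_1\Big\{\chi\Phi+\sum_{k=3}^4\frac1{k!}\dv^{k-1}\big(\chi\varrho\,\E b^{\otimes k}\big)\Big\}.
\end{align}
By Lemma \ref{negl} and $|\nabla^j\chi|\lesssim\delta^j$, the expression in braces lies in $\Bcal_5+\partial\Bcal_4+\partial^2\Bcal_3+\partial^3\Bcal_4$. Since $N\leq\delta^{-2}$, Lemma \ref{heat}(i) gives
\begin{align}\label{decay}
|\nabla^jG_iJ|\lesssim\delta^3(1+i)^{-1}\pi,\qquad0\leq i\leq N+1 .
\end{align}
Let $\Rcal=\sum_{i\geq0}(1-i/N)_+G_i$. Then
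\begin{align*}
\mathrm{Id}+(G_1-\mathrm{Id})\Rcal=\sum_{1\leq i<N+1}\omega_iG_i,\qquad0\leq\omega_i\leq1/N .
\end{align*}
Put $\Xi_1=\Rcal J$. By \eqref{decay}, $|\nabla^j\Xi_1|\lesssim\delta^3\pi$. Next put
\begin{align*}
J'=G_1(\chi g\dv\Xi_1),\qquad\Xi_2=\Rcal J' .
\end{align*}
We have $\chi g\dv\Xi_1=\dv(\Xi_1\otimes\chi g)-(\Xi_1\cdot\nabla)(\chi g)\in\partial\Bcal_4+\Bcal_5$. So $|\nabla^jG_iJ'|\lesssim\delta^4(1+i)^{-(1+j)/2}\pi$ for $i\leq N+1$. Summing over $i$ gives $|\Xi_2|\lesssim\delta^3\pi$, and $|\nabla^j\Xi_2|\lesssim\delta^4\pi$ for $j\geq1$. It also gives
\begin{align}\label{solve}
\big|\nabla^j\big(J+J'+(G_1-\mathrm{Id})(\Xi_1+\Xi_2)\big)\big|\lesssim\Big(\frac{\delta^3}N+\frac{\delta^4}{\sqrt N}\Big)\pi\lesssim\delta^5\pi .
\end{align}

We now define the reference density, up to normalization, by
\begin{align*}
\nu=\nu^*+\dv\Xi,\qquad\nu^*=\chi\varrho+(1-\chi)e^{-G_1U},\qquad\Xi=\chi(\Xi_1+\Xi_2).
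\end{align*}
Higher derivatives of $\varrho$ can be placed on $\phi^\flat$. So we have
\begin{equation}\label{nustar}
\begin{gathered}
|\nu-\pi|+|\nu^*-\pi|\lesssim\delta^2\pi,\qquad|\nabla\nu^*+\pi g|\lesssim\delta^2(1+|g|)\pi\quad\text{on }\R^d,\\
|\nabla^j\nu^*|\lesssim\delta^2\pi\quad\text{on }\Omega_9\text{ for }j\geq2 .
\end{gathered}
\end{equation}

\subsection{The flux of one step}
By \eqref{bb}, $|a|\lesssim\delta$ and $\Lip(a)\lesssim\delta^2\min(Z,\delta^{-1/2})$. So $x\mapsto x-a(x)$ is a bi-Lipschitz bijection, equal to the identity outside $\Omega_5$, with Jacobian $1+ZO_2$. On $\Omega_5$ we also have $\nu(x)/\nu(x-a(x))=1+O_2$. Hence
\begin{align}\label{nuT}
\nu T-\nu\in\Bcal_2 .
\end{align}
Moreover $\nu T-\nu=\dv\Theta$, where the vector measure $\Theta$ is defined by
\begin{align*}
\int f\cdot\dif\Theta=\E\int_0^1\!\!\int\nu(x)\,a(x)\cdot f(x-ta(x))\,\dif x\,\dif t .
\end{align*}
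The kernel in $G_1\Theta(z)$ is $p_1(z-x+ta(x))$. Expanding it in powers of $ta(x)$ and using Lemma \ref{heat}(i), we get
\begin{align}\label{taylor}
\Big|\nabla^j\Big(G_1\Theta-\sum_{k=1}^n\frac1{k!}G_1\dv^{k-1}\big(\nu\,\E a^{\otimes k}\big)\Big)\Big|\lesssim\delta^{n+1}\pi .
\end{align}
Define
\begin{align*}
F_s=G_s\Theta+\int_0^sG_t(\chi\nabla\nu^*)\dif t+(G_s-\mathrm{Id})\Xi,\qquad F=F_1 .
\end{align*}

\begin{lemma}\label{flux}
We have $|\nabla^jF|\lesssim\delta^2\pi$ on $\R^d$, and $|\nabla^jF|\lesssim\delta^5\pi$ on $\Omega_2$.
\end{lemma}

\begin{proof}
All error bounds in this proof hold with derivatives. By \eqref{taylor} with $n=1$, $G_1\Theta=G_1(\chi\pi g)+\pi O_2$. By \eqref{nustar}, the field $\chi(\nabla\nu^*+\pi g)$ lies in $\Bcal_2$, and so do all derivatives of $\chi\nabla\nu^*$ of positive order. Hence
\begin{align*}
M(\chi\nabla\nu^*)=G_1(\chi\nabla\nu^*)+\pi O_2=-G_1(\chi\pi g)+\pi O_2 .
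\end{align*}
Since $\nabla^j\Xi\in\Bcal_3$, the first bound follows.

Now we work on $\Omega_2$. By Lemma \ref{heat}(ii), changing the argument of $G_t$ outside $\Omega_3$ costs $\pi O_{10}$. On $\Omega_3$ we have $\chi\nabla\nu^*=\phi^\flat*(\chi\nabla\sigma)$. Consider the kernel $M\phi^\flat-p_1=M(\phi^\flat-\phi)$. By \eqref{trunc}, it and its derivatives have $L^1$ norm $\lesssim\delta^{10}$. For $|y|\leq6\delta^{-1/2}$ the ratio $\pi(x+y)/\pi(x)$ is bounded, and beyond this radius both $M\phi^\flat$ and $p_1$ have Gaussian tails. Therefore
\begin{align*}
M(\chi\nabla\nu^*)=G_1(\chi\nabla\sigma)+\pi O_{10}.
\end{align*}
Next use \eqref{taylor} with $n=4$. On $\Omega_3$ we have $\E a^{\otimes k}=\E b^{\otimes k}+O_{10}$ and $\nu=\varrho+\dv\Xi_1+\dv\Xi_2$. The bounds on $\Xi_1$ and $\Xi_2$ give, on $\Omega_3$,
\begin{align*}
\nu\,\E a=\varrho\,\E b+g\dv\Xi_1+\pi O_5,\qquad\nu\,\E a^{\otimes k}=\varrho\,\E b^{\otimes k}+\pi O_5\quad(k\geq2).
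\end{align*}
These two errors need no derivative bounds, since $G_1$ is applied to them. Comparing with \eqref{defJ}, we obtain
\begin{align*}
F=J+J'+(G_1-\mathrm{Id})(\Xi_1+\Xi_2)+\pi O_5\quad\text{on }\Omega_2 .
\end{align*}
The second bound follows from \eqref{solve}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ref}(i)--(iii)]
Put $\nu_s=\nu+\dv(F_s-sF)$. Then $\nu_0=\nu T$ and $\nu_1=\nu$. Explicitly,
\begin{align*}
\nu_s-\nu=G_s(\nu T-\nu)+\int_0^sG_t\dv(\chi\nabla\nu^*)\dif t+(G_s-\mathrm{Id})\dv\Xi-s\dv F .
\end{align*}
By \eqref{nustar}, \eqref{nuT} and Lemmas \ref{heat} and \ref{flux}, each term is $\pi O_2$. The same estimates give the regularity in (ii). All $\nu_s$ have the same mass $1+O_2$, and we divide by it at the end.

Since $(\partial_s-\Delta)F_s=\chi\nabla\nu^*+\Delta\Xi$, we have
\begin{align*}
(\partial_s-\Delta)\nu_s=\dv(\nu_su_s),\qquad\text{where }\ \nu_su_s=-(1-\chi)\nabla\nu^*-F+s\Delta F .
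\end{align*}
Both bounds in (iii) follow from \eqref{nustar} and Lemma \ref{flux}.
\end{proof}

\subsection{Dependence on the step size}

\begin{proof}[Proof of Proposition \ref{ref}(iv)]
Regard every object as a function of the original variable, so that $U$ and $\pi=e^{-U}$ do not depend on $\gamma$. All objects are locally Lipschitz in $\gamma$. Let $\mathsf D=\gamma\partial_\gamma$. The rescaled operators satisfy
\begin{align*}
\mathsf D\nabla=\nabla\mathsf D+\tfrac12\nabla,\qquad\mathsf DG_t=G_t\mathsf D+t\Delta G_t .
\end{align*}
The operator $t\Delta G_t$ obeys the same bounds as $G_t$. Differentiating the convolution with $\phi^\flat$ produces an even kernel with mass $O_{10}$ and with the same moment and support bounds. The function $G_{\delta^{-2}}g/\delta$ does not depend on $\gamma$, and $|\mathsf D\log R|+|\mathsf D\log N|\lesssim1$. So $\mathsf D\nabla^j\chi=O_j$, and the coefficients of $\Rcal$ have derivatives $O_0$.

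These rules give, on $\Omega_8$,
\begin{gather*}
\mathsf Dv=O_1,\qquad\mathsf D\nabla v=O_2,\qquad\mathsf D(v-g)=O_2,\qquad\mathsf D(b-g)=ZO_2,\\
\mathsf D\sigma=\pi O_2,\qquad\mathsf D\varrho=\pi O_2 .
\end{gather*}
They also give $\mathsf D(\E b-v)=O_3$, because
\begin{align*}
\E b-v=\Big(\frac{m_1}2-\frac14\Big)\nabla|G_1g|^2-\int\!\!\int_0^1s\,(G_s\nabla g)(x-tsg)\,g\,\dif t\,\lambda(\dif s).
\end{align*}
Since $\mathsf DG_1U=\Delta G_1U=O_2$ everywhere, we get $\mathsf D\nu^*=\pi O_2$ on $\R^d$.

For $\Xi$ a crude estimate suffices. Write
\begin{align*}
\Phi=(\varrho-\sigma)v+\varrho(\E b-v)+\tfrac12\dv(\sigma v\otimes v)+\tfrac12\dv\big(\varrho\,\E[b\otimes b]-\sigma v\otimes v\big).
\end{align*}
By the bounds above, $J$ is a sum of terms $G_1\partial^jf$ with $f\in\Bcal_3$ and $\mathsf Df\in\Bcal_3$. Lemma \ref{heat}(i) then gives
\begin{align*}
|\mathsf D\Xi_1|\lesssim\delta^3N\pi\lesssim\delta\pi,\qquad|\mathsf D\nabla\Xi_1|\lesssim\delta^3\sqrt N\pi\lesssim\delta^2\pi .
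\end{align*}
It follows that $f=\chi g\dv\Xi_1$ also satisfies $f\in\Bcal_3$ and $\mathsf Df\in\Bcal_3$. So the same two bounds hold for $\Xi_2$. Since $\nabla\chi=O_1$, we obtain $\mathsf D\dv\Xi=\pi O_2$. Thus $\mathsf D\nu=\pi O_2$. Integrating shows that the normalizing constant has derivative $O_2$ as well.
\end{proof}

\section{Proof of Lemma \ref{tight}}\label{appB}

Fix $T\geq1$ and a compact set $\mathcal K$. For large $n$, choose $l=l(n)$ with $T\leq t_n-t_l\leq T+1$. Then $l\to\infty$. Start the scheme from $x\in\mathcal K$ at index $l$.

Write the $k$-th step as
\begin{align*}
Y_k=Y_{k-1}-\gamma_k\big(g(Y_{k-1})+\beta_k\big)+\sqrt2\,(B_{t_k}-B_{t_{k-1}}).
\end{align*}
Let $s_k^*\in[0,1)$ be the time of the last selected midpoint, with $s_k^*=0$ if there is none. Include all randomness other than $B$ in the initial $\sigma$-field. Then $\beta_k$ is known at time $t_{k-1}+s_k^*\gamma_k$. So the scheme is the skeleton of an It\^o process $\dif\bar Y_t=-v_t\dif t+\sqrt2\,\dif B_t$ with the adapted drift
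\begin{align*}
v_t=g(Y_{k-1})+\frac{\beta_k}{1-s_k^*}\,1_{\{t>t_{k-1}+s_k^*\gamma_k\}},\qquad t_{k-1}<t\leq t_k .
\end{align*}
Since $g$ is Lipschitz,
\begin{align*}
\int_{t_{k-1}}^{t_k}|v_t-g(\bar Y_t)|^2\dif t\leq\frac{\gamma_k^2Z_k(1+|Y_{k-1}|^2)}{1-s_k^*},
\end{align*}
where $(Z_k,s_k^*)$ is independent of $Y_{k-1}$ and $Z_k$ has bounded moments of all orders. By Gronwall's lemma, $\E|Y_k|^2$ is bounded for $l\leq k\leq n$, uniformly in $x\in\mathcal K$. The variable $(1-s_k^*)^{-1}$ has bounded moments of every order less than $1$. Hence $\mathcal E=\int_{t_l}^{t_n}|v_t-g(\bar Y_t)|^2\dif t$ satisfies
\begin{align*}
\E\,\mathcal E^{2/3}\leq C\sum_{l<k\leq n}\gamma_k^{4/3}\leq C(T+1)\gamma_l^{1/3}\to0 .
\end{align*}
Switch to the drift $g(\bar Y_t)$ when the running integral reaches $\e$. Girsanov's theorem and Pinsker's inequality then show that the law of $Y_n$ is within total variation distance $\PP(\mathcal E\geq\e)+\sqrt\e$ of $P_{t_n-t_l}(x,\cdot)$. Since $\e$ is arbitrary,
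\begin{align*}
\limsup_{n\to\infty}\TV(\mu_n,\pi)\leq\sup_l\mu_l(\mathcal K^c)+\sup_{x\in\mathcal K}\TV(P_T(x,\cdot),\pi).
\end{align*}
By Girsanov's theorem, the laws $P_t(x,\cdot)$ are equivalent to Lebesgue measure and depend continuously on $x$ in total variation. Doob's theorem \cite{KS} states that a Markov kernel with equivalent transition laws and an invariant probability measure converges to that measure in total variation from every point. The convergence is monotone in $T$, so by Dini's theorem it is uniform on $\mathcal K$. Let $T\to\infty$, and then let $\mathcal K$ increase to $\R^d$.\qed
\end{appendix}

\end{document}
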